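\documentclass{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tail}{tail}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf On the size of coresets for robust subspace estimation\\ and general models with saturated loss functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
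\maketitle

\begin{abstract}
This paper studies how far a data set can be compressed while preserving the cost of every subspace under a robust loss function. We show that any $N$ points, in any dimension, contain a weighted subset of $\O(k\epsilon^{-2}\log(2+N\epsilon^2/k))$ points that preserves, within a factor $1\pm\epsilon$, the saturated squared loss of all $k$-dimensional subspaces for all thresholds. This size is optimal, and the same subset serves for the Huber, Cauchy and Tukey losses and for every other concave function of the squared distance. More generally, for any class of models with coresets of size $D\epsilon^{-\alpha}$, $\alpha\geq 2$, saturating the loss increases the size by logarithmic factors only. The proofs compare the number of sign patterns that an incompressible data set must realize with the number of linear classifications into inliers and outliers. For subspaces, a random sampling algorithm attains the optimal size up to logarithmic factors in polynomial time.
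\end{abstract}

\section{Introduction}
\label{sec:intro}

A (strong) coreset is a weighted subset of the data on which every candidate model has nearly the same cost as on the full data set. For the estimation of a $k$-dimensional subspace from $N$ points of $\R^d$, one seeks a size that does not depend on $d$. With the squared loss and a relative error $\epsilon$, $\O(k/\epsilon^2)$ points suffice \cite{CEMMP15}. For other powers of the distance, a line of work including \cite{SW18,WY25} recently reached nearly optimal sizes \cite{LMW26}. However, most losses of robust statistics are not homogeneous, and many of them saturate beyond a threshold. Much less is known about these. For subspace estimation with M-estimators, Clarkson and Woodruff \cite{CW15} and Musco et al.\ \cite{MMWY22} gave reductions designed to recover a near-optimal subspace, the best of which has a size polynomial in $k$, $1/\epsilon$ and $\log N$. For regression, coresets nearly linear in $d$ were obtained in \cite{JLLS24} under a lower bound on the growth of the loss. Saturation violates this condition, and is treated in \cite{CWW19,JLLS24} only under boundedness assumptions. Coresets that tolerate the removal of a prescribed number of outliers \cite{ILWW25} answer a different question, and their size grows with that number. To our knowledge, it has remained open whether subspace estimation with a saturated loss, or even with the Huber loss, has strong coresets that are independent of $d$ and nearly linear in $k$.

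We answer this question positively and without assumptions on the data. The smallest size that always suffices to preserve the saturated squared loss for all subspaces and all thresholds is
\[
\Theta\Big(\min\Big\{N,\ \frac{k}{\epsilon^2}\log\Big(2+\frac{N\epsilon^2}{k}\Big)\Big\}\Big)
\]
(Theorem~\ref{thm:subspace}), and such a coreset is valid for all concave functions of the squared distance at once. We also show that the phenomenon is not specific to subspaces: for an arbitrary class of models, small coresets for a loss imply small coresets for all its saturated versions (Theorem~\ref{thm:general}).

The starting point is the classification viewpoint of Lauer \cite{Lauer18}. He minimizes saturated losses exactly by observing that the set of unsaturated points is given by linear classifiers, so that few of the $2^N$ subsets need to be examined. We use this scarcity in a different way. By linear programming duality, if no constant fraction of the points can be discarded, then sums of losses can imitate all the $2^N$ sign patterns. It thus suffices to express these sums through linear classifications, which raises two difficulties. The quadratic lifting used for subspaces in \cite{Lauer18} has dimension about $d^2/2$, and we replace it by an exact average of classifications in dimension $\O(k)$. In addition, duality produces sums of arbitrarily many saturated losses, which we reduce to a single saturation by Poisson sampling.

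Several ingredients have precedents. Sparsification by repeated partial colorings follows Reis and Rothvoss \cite{RR20,RR26}, and finding such a coloring with a random linear objective is due to Eldan and Singh \cite{ES18}. Rademacher complexities were related to additive-error coresets in \cite{KL19}, and random unions of queries were used for unweighted set systems in \cite{BG25}. Poisson representations of sums of concave functions appear in streaming algorithms \cite{Cohen17,PW25}, and random projections for subspace estimation are studied in \cite{CW25}.

The construction of optimal size is an existence proof. We therefore also give a polynomial-time algorithm for subspaces (Theorem~\ref{thm:sampling}). As in the sampling variant of \cite{Lauer18}, it draws small random subsets only in order to classify the other points.

\paragraph{Notation} Bold lowercase and uppercase letters denote vectors and matrices, and $\g 1$ is the vector of ones. Scalar functions and products act entrywise on vectors. We set $u_+=\max(u,0)$ and
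\[
\phi(u)=\min(u,1).
\]
The indicator of a statement is $\I{\cdot}$, and $\cone(A)$ is the set of finite nonnegative combinations of elements of $A$. The letters $C$ and $c$ stand for positive absolute constants that may change from line to line.

\paragraph{Paper organization} The two problems are stated in Section~\ref{sec:pb} and solved in Section~\ref{sec:size}. Section~\ref{sec:random} presents the sampling algorithm, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}
\label{sec:pb}

Consider $N$ data points and a set $\Theta$ of models, and let $q_i(\theta)\geq 0$ be the loss of the model $\theta$ at the $i$th point. For weights $\g w\in\R_+^N$ and a threshold $\tau\in(0,\infty]$, the saturated cost is
\[
J_\tau(\theta,\g w)=\sum_{i=1}^N w_i\min(q_i(\theta),\tau).
\]

\begin{definition}\label{def:coreset}
For $\epsilon\in(0,1)$, a vector $\g w\in\R_+^N$ is an \emph{$\epsilon$-coreset} if
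\begin{equation}\label{eq:coreset}
\forall\theta\in\Theta,\quad |J_\tau(\theta,\g w)-J_\tau(\theta,\g 1)|\leq\epsilon J_\tau(\theta,\g 1)
\end{equation}
holds for $\tau=\infty$, and a \emph{saturated $\epsilon$-coreset} if it holds for all $\tau>0$. Its size is its number of nonzero entries.
\end{definition}

With a saturated coreset, the threshold can be tuned after the compression. So can the loss function itself.

\begin{lemma}\label{lem:concave}
If $\g w$ is a saturated $\epsilon$-coreset and $\rho:\R_+\to\R_+$ is concave and nondecreasing with $\rho(0)=0$, then $|\sum_i(w_i-1)\rho(q_i(\theta))|\leq\epsilon\sum_i\rho(q_i(\theta))$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
Let $\tau_1<\dots<\tau_p$ be the positive values among the $q_i(\theta)$ and let $\tau_0=0$. Let $s_j$ be the slope of the chord of $\rho$ over $[\tau_{j-1},\tau_j]$ and $s_{p+1}=0$. For $q\in\{\tau_0,\dots,\tau_p\}$, we have $\rho(q)=\sum_{j=1}^p(s_j-s_{j+1})\min(q,\tau_j)$. The coefficients are nonnegative, so the claim follows by summing instances of~\eqref{eq:coreset}.
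\end{proof}

When $q=e^2$ is a squared error, this covers the losses $|e|^p$ for $0<p\leq2$, their saturated versions, and the Huber, Cauchy, Welsch, Geman--McClure and Tukey biweight losses. It does not cover the loss that merely counts the errors above a positive threshold.

\subsection{Coresets for robust subspace estimation}

In subspace estimation, the data are $\g x_1,\dots,\g x_N\in\R^d$, the models are the linear subspaces $V$ of dimension at most $k$, with $k\geq 1$, and $q_i(V)=\dist(\g x_i,V)^2$. We write $\g P_V$ for the orthogonal projection onto $V$.

\begin{problem}[Subspace estimation]\label{pb:subspace}
Given $N$, $k$ and $\epsilon$, find the smallest $s$ such that every set of $N$ points, in every dimension, has a saturated $\epsilon$-coreset of size at most $s$ for subspace estimation.
\end{problem}

\subsection{Coresets for general models}

Coresets for non-saturated losses are known for many other models. Their constructions apply to any data set, and in particular to all subsets of a given one. We ask whether this information alone is enough.

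\begin{problem}[General models]\label{pb:general}
Let $D\geq1$ and $\alpha\geq2$. Assume that, for all $\epsilon\in(0,1)$, every subset of the data has an $\epsilon$-coreset of size at most $D\epsilon^{-\alpha}$. Bound the size of the smallest saturated $\epsilon$-coreset.
\end{problem}

\section{Coresets of logarithmic size with respect to $N$}
\label{sec:size}

We measure the ability of a bounded set $A\subset\R^n$ to imitate sign patterns by its (Rademacher) complexity
\[
\Rad(A)=\E\sup_{\g a\in A}\g\sigma^T\g a,\qquad \g\sigma\mbox{ uniform in }\{-1,+1\}^n,
\]
and use the following standard facts.
\begin{itemize}
\item[(R1)] $\Rad(A)$ is unchanged by translating $A$ or taking its closed convex hull, and $\Rad(\lambda A+B)=|\lambda|\Rad(A)+\Rad(B)$.
\item[(R2)] If $\Phi$ is an $L$-Lipschitz function of $p$ real variables, then the set of vectors $\Phi(\g a_1,\dots,\g a_p)$ with $\g a_j\in A_j$ has complexity at most $\sqrt2L\sum_j\Rad(A_j)$ \cite{Maurer16}. For $p=1$, the factor $\sqrt2$ is not needed \cite{LT91}.
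\item[(R3)] For $\g z_1,\dots,\g z_n\in\R^m$, the set of linear classifications $(\I{\g h^T\g z_i<0})_{i\leq n}$, $\g h\in\R^m$, has at most $(n+1)^m$ elements and complexity at most $C\sqrt{mn}$. These are the usual bounds for a class of VC-dimension at most $m$ \cite{Dudley78,LT91}.
\item[(R4)] If $A$ is covered by $\mathcal N(A,t)$ Euclidean balls of radius $t$, then, for all $t_0>0$, $\Rad(A)\leq Ct_0\sqrt n+C\int_{t_0}^\infty\sqrt{\log\mathcal N(A,t)}\,dt$. This is Dudley's bound, see \cite{SST10}.
\end{itemize}

Let $\Q=\cone\{\g q(\theta):\theta\in\Theta\}\subset\R_+^N$, and let $\Q_S$ be its restriction to the coordinates in $S$. We will reduce both problems to a bound on $\Rad(\phi(\Q_S))$, which is then established in Sections~\ref{sec:subspace} and~\ref{sec:general}. The reduction starts with a criterion for discarding a constant fraction of the points. Note that saturation enters this criterion whether or not the loss itself is saturated.

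\begin{proposition}\label{prop:discard}
Let $\K\subset\R_+^n$ be a convex cone, $\g b\in(0,1]^n$ and $\eta>32\Rad(\phi(\K))/n$. There is a vector $\g u$ with $|u_i|\leq b_i$ for all $i$ and $u_i=-b_i$ for at least $n/16$ indexes such that
\begin{equation}\label{eq:balanced}
\forall\g z\in\K,\quad |\g u^T\g z|\leq\eta\,\g 1^T\g z.
\end{equation}
\end{proposition}
\begin{proof}
The vectors satisfying the first two conditions form a compact set, so it suffices to satisfy~\eqref{eq:balanced} for any finite family $\g z_1,\dots,\g z_p\in\K$. For $\g\sigma\in\{-1,+1\}^n$, let $\g u$ solve the feasible and bounded linear program
\[
\max\ \g\sigma^T\g u\quad\mbox{s.t. } |u_i|\leq b_i\ (i\leq n),\quad |\g u^T\g z_j|\leq\eta\,\g 1^T\g z_j\ (j\leq p),
\]
and let $I_0=\{i:|u_i|=b_i\}$. If $|I_0|\geq n/8$ for some $\g\sigma$, then $\g u$ or $-\g u$ is as required. Assume that this never happens.

Fix $\g\sigma$, and let $a_j^\pm\geq0$ be optimal dual multipliers for the constraints $\pm\g u^T\g z_j\leq\eta\g 1^T\g z_j$. Set $\g y^\pm=\frac\eta8\sum_ja_j^\pm\g z_j\in\K$. Dual feasibility and complementary slackness give $y_i^+-y_i^-=\eta\sigma_i/8$ for $i\notin I_0$. Strong duality gives $8\,\g 1^T(\g y^++\g y^-)\leq\g\sigma^T\g u\leq n$, so that $y_i^++y_i^->1$ for at most $n/8$ indexes. Therefore,
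\[
\phi(y_i^+)-\phi(y_i^-)=\eta\sigma_i/8\quad\mbox{for at least $3n/4$ indexes.}
\]
With $\pi$ the projection of $\R$ onto $[-\eta/8,\eta/8]$, we obtain $\g\sigma^T\pi(\phi(\g y^+)-\phi(\g y^-))\geq\eta n/16$. As this holds for every $\g\sigma$, (R1) and (R2) imply $\eta n/16\leq2\Rad(\phi(\K))$, a contradiction.
\end{proof}

For saturated coresets, the relevant cone consists of sums of saturated losses, with no bound on the number of terms. Fact (R2) cannot be applied term by term, but the complexity still grows by a constant factor only.

\begin{proposition}\label{prop:saturation}
Let $\Q\subset\R_+^n$ be a convex cone containing $\g 0$ and let $\K=\cone(\phi(\Q))$. Then $\Rad(\phi(\K))\leq C\,\Rad(\phi(\Q))$.
\end{proposition}
\begin{proof}
Let $R=\Rad(\phi(\Q))$. For a measure $\nu$ putting masses $c_j\geq0$ on finitely many $\g q_j\in\Q$, write $\nu[f]=\sum_jc_jf(\g q_j)\in\R^n$. Thus, $\K$ is the set of all the $\nu[\phi]$. Call a map $\nu\mapsto\g a(\nu)\in\R^n$ \emph{simple} if its entries are bounded by an absolute constant and its range has complexity at most $CR$. By (R2), sums, products and fixed Lipschitz functions of simple maps are simple. By (R1), so is $\nu\mapsto\E\,\g a(\omega)$ if $\g a$ is simple and $\omega$ is a random measure whose law depends on $\nu$. We show that $\phi(\nu[\phi])$ is simple by using these rules a bounded number of times.

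\emph{Step 1: damped cosines.} For $s\geq0$, let $f_s(q)=1-e^{-q}\cos(sq)$. Since $1-\cos(sq)\leq sq$ and $qe^{-q}\leq f_0(q)$, we have $0\leq f_s\leq(1+s)f_0$ on $\R_+$. Moreover, $f_0(q)=\int_0^\infty\phi(q/\tau)\,\tau e^{-\tau}d\tau$, so that $\Rad(e^{-\Q})\leq R$ by (R1).

Let $\g z$ and $\g z'$ be independent copies of $\sum_jP_j\g q_j\in\Q$, where the $P_j$ are independent Poisson variables of means $c_j/(1+s)$. Entrywise, we have
\[
\g g_s(\nu):=\E\big[e^{-\g z-\g z'}\cos(s(\g z-\g z'))\big]=\big|\E\,e^{-(1+\mathrm{i}s)\g z}\big|^2=\exp\Big(-\frac{2\,\nu[f_s]}{1+s}\Big).
\]
The function $(a,b)\mapsto ab\cos(s\log(a/b))$ has partial derivatives bounded by $1+s$ on $(0,1]^2$. Hence, the range of $\g g_s$ has complexity at most $C(1+s)R$. In particular, the cutoff
\[
\g\kappa(\nu)=\phi\big((3-\nu[f_0])_+\big)
\]
is simple, as a Lipschitz function of $\g g_0(\nu)$. It equals $1$ where $\nu[f_0]\leq2$ and $0$ where $\nu[f_0]\geq3$.

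\emph{Step 2: smooth functions.} Fix $f(q)=h(0)-e^{-q}h(q)$, where $h$ is smooth and compactly supported on $[0,\infty)$ with $h'(0)=0$. Four integrations by parts show that $\hat h(s)=\frac2\pi\int_0^\infty h(q)\cos(sq)\,dq$ is $\O((1+s)^{-4})$, and Fourier inversion gives $f=\int_0^\infty f_s\,\hat h(s)\,ds$. Define
\[
\g a_f(\nu)=-\frac12\int_0^\infty(1+s)\log\max\big(\g g_s(\nu),e^{-6}\big)\,\hat h(s)\,ds.
\]
Its entries are bounded by $3\int(1+s)|\hat h|$ and its range has complexity at most $CR\int(1+s)^2|\hat h|$. Both integrals are finite and we will use only three fixed functions $f$, so $\g a_f$ is simple. Since $\g g_s(\nu)\geq e^{-6}$ wherever $\nu[f_0]\leq3$,
\begin{equation}\label{eq:exact}
\g a_f(\nu)=\nu[f]\quad\mbox{at all coordinates where }\nu[f_0]\leq3.
\end{equation}

\emph{Step 3: the corner of $\phi$.} Fix smooth functions $b_0,b_1:\R_+\to[0,1]$ such that $b_0$ is supported in $[0,1/2]$ and equals $1$ near $0$, while $b_1$ is supported in $[1/2,2]$ and equals $1$ near $1$. Let
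\[
\chi(q)=1-e^{-q}b_0(q),\qquad\psi(q)=(q-1)b_1(q),\qquad\zeta=\phi+\psi_+.
\]
The function $\zeta$ is smooth, equals $q$ on a neighborhood of $[0,1]$, and equals $1$ for $q\geq2$. Thus, Step~2 applies to $\chi$, $\psi$ and $\zeta$, with $h=b_0$, $h=-e^q\psi$ and $h=e^q(1-\zeta)$, respectively. Also, $\chi=1$ on the support of $\psi$, and $f_0\leq\chi\leq Kf_0$ for an absolute constant $K$.

It remains to express $\nu[\psi_+]$. Let $\omega$ put independent Poisson masses $P'_j$ of means $c_j/(4K)$ on the $\g q_j$, and define
\[
\g p(\nu)=\E\big[(\omega[\psi])_+\,(2-\omega[\chi])_+\big],\qquad\g p'(\nu)=\E\,(1-\omega[\chi])_+.
\]
Both integrands vanish where $\omega[f_0]\geq2$, because $\chi\geq f_0$. By~\eqref{eq:exact}, they are therefore equal to $\g\kappa(\omega)(\g a_\psi(\omega))_+(2-\g a_\chi(\omega))_+$ and $\g\kappa(\omega)(1-\g a_\chi(\omega))_+$ at all coordinates. Hence, $\g p$ and $\g p'$ are simple.

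At a coordinate where $\omega[\chi]<2$, at most one atom of $\omega$, counted with multiplicity, falls in the support of $\psi$, and thus $(\omega[\psi])_+=\omega[\psi_+]$. Recall that $\E[PG(P)]=\E[P]\,\E[G(P+1)]$ for a Poisson variable $P$. Applying this to each $P'_j$, and using $\chi=1$ wherever $\psi\neq0$, yields
\[
\g p(\nu)=\sum_j\frac{c_j}{4K}\,\psi_+(\g q_j)\,\E\big(2-\chi(\g q_j)-\omega[\chi]\big)_+=\frac{\nu[\psi_+]}{4K}\,\g p'(\nu).
\]
Where $\nu[f_0]\leq3$, we have $\E\,\omega[\chi]\leq3/4$ and so $\g p'(\nu)\geq1/4$. We claim that
\[
\phi(\nu[\phi])=1-\g\kappa(\nu)\Big(1-\g a_\zeta(\nu)+\frac{4K\g p(\nu)}{\max(\g p'(\nu),1/4)}\Big)_+ .
\]
Indeed, where $\nu[f_0]\leq3$, the last factor is $(1-\nu[\phi])_+$. Since $\phi\geq f_0$, this factor is nonzero only where $\nu[f_0]<1$, and there the cutoff equals $1$. Where $\nu[f_0]>3$, both sides equal $1$. The right-hand side is simple, which ends the proof.
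\end{proof}

Repeated use of these two propositions gives the announced reduction.

\begin{proposition}\label{prop:reduction}
Let $m\geq1$ and let $r:[m,\infty)\to(0,\infty)$ be nonincreasing, with $\Rad(\phi(\Q_S))\leq|S|\,r(|S|)$ whenever $|S|\geq m$. If $\sum_{l\geq0}r(2^lm)\leq c\,\epsilon$ for a small enough absolute constant $c$, then there is a saturated $\epsilon$-coreset of size at most $Cm\log(2+N/m)$.
\end{proposition}
\begin{proof}
We may assume $N\geq2m$. Let $\K=\cone(\phi(\Q))$. It contains all the vectors $\min(\g q(\theta),\tau)=\tau\phi(\g q(\theta)/\tau)$, and its restriction to a set $S$ is $\cone(\phi(\Q_S))$. Set $\beta=31/32$ and $n_j=\beta^jN$, and let $\ell\geq1$ be the largest integer with $n_{\ell-1}\geq2\ell m$. Starting from $\g w=\g 1$, we perform rounds $j=0,\dots,\ell-1$. Before round $j$, the vector $\g w$ will have at most $n_j$ nonzero entries, all in $(0,2^j]$.

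In round $j$, split the support of $\g w$ into $S_0=\{i:0<w_i\leq1\}$ and $S_a=\{i:2^{a-1}<w_i\leq2^a\}$, $1\leq a\leq j$. Groups with fewer than $n_j/(2\ell)$ elements are left unchanged; together they contain at most $n_j/2$ indexes. Every other group $S_a$ has at least $m_j=m\beta^{-(\ell-1-j)}$ elements. By Proposition~\ref{prop:saturation}, we can apply Proposition~\ref{prop:discard} on $S_a$ with $b_i=w_i/2^a$ and $\eta=\eta_j:=Cr(m_j)$. We then replace $w_i$ by $w_i+2^au_i\in[0,2w_i]$. This cancels a fraction at least $1/16$ of the weights in the group, so at most $\beta n_j$ nonzero weights remain in total.

For $\g z\in\K$, the round changes $\g w^T\g z$ by at most
\[
\eta_j\sum_a2^a\sum_{i\in S_a}z_i\leq\eta_j(\g 1^T\g z+2\g w^T\g z),
\]
which is at most $5\eta_j\g 1^T\g z$ as long as $\g w^T\g z\leq2\,\g 1^T\g z$. Since $\beta^{-22}>2$, we have $\sum_j\eta_j\leq22C\sum_lr(2^lm)\leq\epsilon/5$. By induction, $|\g w^T\g z-\g 1^T\g z|\leq\epsilon\g 1^T\g z$ throughout. The final size is at most $n_\ell<2(\ell+1)m$, and $\ell\leq1+32\log(N/m)$.
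\end{proof}

\subsection{Subspace estimation}
\label{sec:subspace}

We now solve Problem~\ref{pb:subspace}. The first lemma expresses a saturated distance to a subspace through linear classifications in a space whose dimension does not depend on $d$.

\begin{lemma}\label{lem:classif}
For any $\g x_1,\dots,\g x_n\in\R^d$ and $m\geq1$, the set of vectors $(\phi(t\dist(\g x_i,V)^2))_{i\leq n}$ with $t>0$ and $\dim V\leq m$ has complexity at most $C\sqrt{mn}$.
\end{lemma}
\begin{proof}
Let $\g G$ be an $(m+1)\times d$ matrix with independent standard Gaussian entries. Given $V$, choose a unit vector $\g h$ orthogonal to $\g GV$ as a measurable function of $\g G\g P_V$. Then $\g h^T\g G\g x_i=\g h^T\g G(\g I-\g P_V)\g x_i$, and $\g G(\g I-\g P_V)$ is independent of $\g G\g P_V$. Hence,
\begin{equation}\label{eq:gaussian}
\g h^T\g G\g x_i\ \mbox{ is a centered Gaussian variable of variance }\dist(\g x_i,V)^2.
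\end{equation}
Let $Y$ be an independent exponential variable of mean $1$ and let $\delta=\sqrt{Y/t}$. The probability that the $i$th projected point is an inlier at threshold $\delta$ is
\[
p_i=\E\,\I{|\g h^T\g G\g x_i|<\delta}=\E\,e^{-t(\g h^T\g G\g x_i)^2}=\big(1+2t\dist(\g x_i,V)^2\big)^{-1/2}.
\]
As in \cite[Lemma~1]{Lauer18}, the inliers are given by two linear classifications:
\[
\I{|\g h^T\g G\g x_i|<\delta}=\I{\g h^T\g G\g x_i-\delta<0}+\I{-\g h^T\g G\g x_i-\delta<0}-1.
\]
The classified points $(\pm\g G\g x_i,-1)\in\R^{m+2}$ depend on neither $V$ nor $t$. Thus, moving the supremum inside the expectation and applying (R3) for fixed $\g G$ gives $\E\sup_{V,t}\g\sigma^T\g p\leq C\sqrt{mn}$. Finally, $\phi(t\dist(\g x_i,V)^2)=\phi((p_i^{-2}-1)/2)$ is a $3^{3/2}$-Lipschitz function of $p_i\in(0,1]$, and (R2) applies.
\end{proof}

The next lemma extends this bound to sums of squared distances to many subspaces.

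\begin{lemma}\label{lem:cone}
For subspace estimation, $\Rad(\phi(\Q_S))\leq C\sqrt{k|S|}$ for all $S$.
\end{lemma}
\begin{proof}
A nonzero $\g q\in\Q_S$ has entries $q_i=t\,\g x_i^T(\g I-\g W)\g x_i$, where $t>0$ and $\g W$ is a convex combination of orthogonal projections of rank at most $k$. Write $\g W=\sum_{l=1}^d\lambda_l\g v_l\g v_l^T$ in an orthonormal basis. Then $\lambda_l\in[0,1]$ and $\sum_l\lambda_l\leq k$, so $H=\{l:\lambda_l>1/2\}$ has at most $2k$ elements.

Embed $\R^d$ in $\R^{d+2k}$ and pick orthonormal vectors $\g e_l$, $l\in H$, orthogonal to $\R^d$. Let $V_0$ be spanned by the orthonormal vectors $\sqrt{\lambda_l}\,\g v_l+\sqrt{1-\lambda_l}\,\g e_l$, $l\in H$. Then
\[
\bar q_i:=t\dist(\g x_i,V_0)^2=t\sum_{l\in H}(1-\lambda_l)(\g v_l^T\g x_i)^2+t\sum_{l\notin H}(\g v_l^T\g x_i)^2\leq2q_i.
\]
The polytope of vectors with entries in $[0,1]$ summing to at most $k$ has binary vertices. So there is a random set $F$ of at most $k$ indexes outside $H$ that contains each $l\notin H$ with probability $\lambda_l$. The subspace $V_F=V_0+\mathrm{span}\{\g v_l:l\in F\}$ has dimension at most $3k$, and
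\[
q_i^F:=t\dist(\g x_i,V_F)^2=\bar q_i-t\sum_{l\in F}(\g v_l^T\g x_i)^2
\]
satisfies $q_i^F\leq\bar q_i$ and $\E\,q_i^F=q_i$. It follows that
\[
\phi(q_i)=\phi\Big(\max\big\{\phi(\bar q_i/2),\ 2\,\E\,\phi(q_i^F/2)\big\}\Big).
\]
Indeed, if $\bar q_i\leq2$, the two arguments of the maximum are $\bar q_i/2\leq q_i$ and $q_i$; otherwise, both sides equal $1$. We conclude by (R1), (R2) and Lemma~\ref{lem:classif} applied in $\R^{d+2k}$ with $m=3k$.
\end{proof}

In the other direction, different thresholds can probe different scales of a data set, and each scale requires its own points.

\begin{proposition}\label{prop:lower}
For $\epsilon\leq1/36$ and $N\geq4k$, there is a set of $N$ points all of whose saturated $\epsilon$-coresets for subspace estimation have size at least $c\min\{N,\,k\epsilon^{-2}\log(2+N\epsilon^2/k)\}$.
\end{proposition}
\begin{proof}
Let $m=\min\{\lfloor(18\epsilon)^{-2}\rfloor,\lfloor N/k\rfloor\}\geq4$ and $L=\lfloor\log_2(1+N/(km))\rfloor\geq1$. Take orthonormal vectors $\g e_{a,j}$, $1\leq a\leq k$, $0\leq j\leq m$. For each level $l\in\{0,\dots,L-1\}$, each $a$ and each $j\geq1$, include $2^l$ copies of
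\[
\g x_{l,a,j}=2^{-l}(\g e_{a,0}+\g e_{a,j}),
\]
and complete the data set with zero vectors. For $\g s\in\{-1,+1\}^{km}$, let $V_{\g s}$ be spanned by the $k$ vectors $\g e_{a,0}+m^{-1/2}\sum_{j\geq1}s_{a,j}\g e_{a,j}$. Then
\[
\dist(\g x_{l,a,j},V_{\g s})^2=4^{-l}\Big(\frac32-\frac1{2m}-\frac{s_{a,j}}{\sqrt m}\Big)\in4^{-l}\Big[\frac78,2\Big].
\]
With $\tau=2\cdot4^{-l}$, the loss is thus equal to $\tau$ at the levels $l'<l$ and to the squared distance at the levels $l'\geq l$. Summing the two geometric series gives $J_\tau(V_{\g s},\g 1)\leq6km2^{-l}$.

Given a saturated $\epsilon$-coreset, let $\g\delta_l\in\R^{km}$ have as its $(a,j)$ entry the total weight of the copies of $\g x_{l,a,j}$ minus $2^l$. Let $\g u_l=\sum_{l'\geq l}4^{-l'}\g\delta_{l'}$, with $\g u_L=\g 0$. Subtracting the errors of the coreset at $V_{\g s}$ and $V_{-\g s}$ gives $2m^{-1/2}|\g s^T\g u_l|\leq12\epsilon km2^{-l}$ for all $\g s$. Hence, $\|\g u_l\|_1\leq6\epsilon\sqrt m\,km2^{-l}$ and
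\[
\|\g\delta_l\|_1=4^l\|\g u_l-\g u_{l+1}\|_1\leq9\epsilon\sqrt m\,km2^l\leq km2^l/2.
\]
A point of level $l$ with no copy in the coreset contributes $2^l$ to this norm. So the coreset contains at least $km/2$ points of each level, and $kmL/2$ in total. If $m=\lfloor N/k\rfloor$, this is at least $N/4$. Otherwise, $m\geq c\epsilon^{-2}$ and $L\geq c\log(2+N\epsilon^2/k)$.
\end{proof}

\begin{theorem}\label{thm:subspace}
For all $d$, $k$ and $\epsilon\in(0,1)$, every set of $N$ points of $\R^d$ has a saturated $\epsilon$-coreset for subspace estimation of size at most
\[
\min\Big\{N,\ \frac{Ck}{\epsilon^2}\log\Big(2+\frac{N\epsilon^2}{k}\Big)\Big\}.
\]
For $\epsilon\leq1/36$ and $N\geq4k$, this is the solution to Problem~\ref{pb:subspace} up to an absolute constant factor.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:cone}, Proposition~\ref{prop:reduction} applies with $r(n)=C\sqrt{k/n}$ and $m$ a large enough multiple of $k/\epsilon^2$. The lower bound is Proposition~\ref{prop:lower}.
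\end{proof}

\paragraph{Remark} The theorem also holds for affine subspaces. If $A$ is affine of dimension at most $k$, then $\dist(\g x,A)$ is the limit, as $M\to\infty$, of the distance from $(\g x,M)$ to the linear span of $A\times\{M\}$, which has dimension at most $k+1$. The bound of Lemma~\ref{lem:cone} does not depend on the data and therefore passes to this limit.

\subsection{General models}
\label{sec:general}

In Problem~\ref{pb:general}, there is no geometry from which to build classifiers. Instead, the existence of ordinary coresets limits the classifications that the losses can produce. A set $S$ of indexes is \emph{$\delta$-shattered} by $A\subset\R^N$ if there are levels $(s_i)_{i\in S}$ such that, for all $\g\sigma\in\{-1,+1\}^S$, some $\g a\in A$ satisfies $\sigma_i(a_i-s_i)\geq\delta$ for all $i\in S$.

\begin{lemma}\label{lem:shatter}
If $S$ is $\delta$-shattered by $\phi(\Q)$, then every $(\delta/2)$-coreset of the points indexed by $S$ has size at least $|S|/2$.
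\end{lemma}
\begin{proof}
The levels lie in $[\delta,1-\delta]$, so $\Q$ itself shatters $S$ with the same levels. Let $\g w$ be such a coreset, $\g u=\g w-\g 1$ and $\g v^\pm=\pm\g u-\frac\delta2\g 1$. By linearity, $(\g v^\pm)^T\g q\leq0$ for all $\g q\in\Q_S$. Choosing $\g q$ according to the signs of the entries of $\g v^\pm$ gives $(\g v^\pm)^T\g s+\delta\|\g v^\pm\|_1\leq0$. Adding these two inequalities, we obtain
\[
2\delta\|\g u\|_1\leq\delta(\|\g v^+\|_1+\|\g v^-\|_1)\leq\delta\,\g 1^T\g s\leq\delta|S|.
\]
Each zero entry of $\g w$ contributes $1$ to $\|\g u\|_1$, so there are at most $|S|/2$ of them.
\end{proof}

We combine this with a theorem of Mendelson and Vershynin \cite[Theorem~1]{MV03}: if $A\subset[-1,1]^n$ and $v(\delta)$ is the largest size of a set that is $\delta$-shattered by $A$, then $\log\mathcal N(A,t\sqrt n)\leq Cv(ct)\log(2/t)$ for $0<t<1$.

\begin{theorem}\label{thm:general}
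Under the assumption of Problem~\ref{pb:general}, for all $\epsilon\in(0,1)$ there is a saturated $\epsilon$-coreset of size at most
\[
C_\alpha\,D\epsilon^{-\alpha}\,\log^{3\alpha/2}(2/\epsilon)\,\log(2N),
\]
where $C_\alpha$ depends only on $\alpha$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:shatter}, the sets that are $\delta$-shattered by $\phi(\Q)$ have size at most $2D(\delta/2)^{-\alpha}$. For $|S|=n\geq D$, it follows that $\log\mathcal N(\phi(\Q_S),t\sqrt n)\leq C_\alpha Dt^{-\alpha}\log(2/t)$ when $t<1$, while one ball suffices when $t\geq1$. Let $\delta_n=(D/n)^{1/\alpha}$ and apply (R4) with $t_0=\delta_n\sqrt n$. Since $t^{-\alpha/2}\leq\delta_n^{1-\alpha/2}/t$ for $t\geq\delta_n$,
\[
\frac{\Rad(\phi(\Q_S))}{n}\leq C\delta_n+C_\alpha\delta_n^{\alpha/2}\int_{\delta_n}^1t^{-\alpha/2}\sqrt{\log(2/t)}\,dt\leq r(n):=C_\alpha\delta_n\log^{3/2}(5/\delta_n).
\]
The function $r$ is nonincreasing on $[D,\infty)$ and $\sum_{l\geq0}r(2^lm)\leq C_\alpha r(m)$. Hence, Proposition~\ref{prop:reduction} applies with $m$ defined by $\delta_m=c_\alpha\epsilon/\log^{3/2}(2/\epsilon)$ for a small enough $c_\alpha>0$.
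\end{proof}

The logarithmic dependence on $N$ cannot be removed. Indeed, subspace estimation satisfies the assumption with $D=\O(k)$ and $\alpha=2$ \cite{CEMMP15}, and Proposition~\ref{prop:lower} applies to it.

As an illustration, Euclidean $k$-means has coresets of size $k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\}$ up to a power of $\log(2k/\epsilon)$ \cite{BCPSS24}. This factor can be absorbed in $D$ as a power of $\log(2N)$, since the whole data set is small enough when $k/\epsilon>N$. Theorem~\ref{thm:general} with $\alpha\in\{2,4\}$ and Lemma~\ref{lem:concave} then give a single coreset of the same size, up to a power of $\log(2N)$, for clustering with all the robust losses listed in Section~\ref{sec:pb}.

\section{Random sampling}
\label{sec:random}

We return to subspace estimation and give an algorithm that is polynomial in $N$ and $d$. We count arithmetic operations over the reals and treat the singular value decomposition as a polynomial-time primitive. In this section, $\Lambda=C_0\log(2N)$ for a large enough absolute constant $C_0$.

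\paragraph{Classification by random subsets} For a set $T$ of indexes, let $\g X_T$ have columns $\g x_j$, $j\in T$. Define $\tail_m(T)=\min_{\dim V\leq m}\sum_{j\in T}\dist(\g x_j,V)^2$ and $\lambda(T)=\tail_{2k}(T)/k$. We say that $T$ \emph{covers} $i$ if $\g x_i\g x_i^T\preceq\g X_T\g X_T^T+\lambda(T)\g I$, or equivalently if
\begin{equation}\label{eq:cover}
\g x_i=\g X_T\g c_i+\sqrt{\lambda(T)}\,\g r_i\quad\mbox{with }\|\g c_i\|^2+\|\g r_i\|^2\leq1.
\end{equation}
A set covers its own elements, and enlarging it preserves what it covers. The next lemma adapts the analysis of uniform sampling by (ridge) leverage scores \cite{CLMMPS15,CMM17}.

\begin{lemma}\label{lem:cover}
For any nonempty $S$, a nonempty $T\subseteq S$ of size at most $Ck\Lambda$ that covers all of $S$ can be found in expected polynomial time.
\end{lemma}
\begin{proof}
We first show that, in any set $B$, at most $8k$ indexes $j$ are not covered by $B\setminus\{j\}$. Let $\mu=\tail_{2k+1}(B)/k$ and $\g M=\g X_B\g X_B^T+\mu\g I$. Adding $\g x_j$ to a subspace raises its dimension by at most one, so $\mu\leq\lambda(B\setminus\{j\})$. With $s_l$ the nonzero singular values of $\g X_B$ and $\g M^+$ the pseudo-inverse,
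\[
\sum_{j\in B}\g x_j^T\g M^+\g x_j=\sum_l\frac{s_l^2}{s_l^2+\mu}\leq(2k+1)+k\leq4k.
\]
Thus, all but at most $8k$ indexes satisfy $\g x_j^T\g M^+\g x_j\leq1/2$. For these, $\g x_j\g x_j^T\preceq\g M-\g x_j\g x_j^T$, so $B\setminus\{j\}$ covers $j$.

Now draw $32k$ indexes uniformly without replacement from those not yet covered. By exchangeability, a further random index is not covered by the draw with probability at most $8k/(32k+1)<1/4$. So, with probability at least $1/2$, the draw covers half of the remaining indexes. Redraw until this happens, add the draw to $T$, and repeat. When at most $32k$ indexes remain, add them all.
\end{proof}

\paragraph{The algorithm} Algorithm~\ref{alg:sampling} sets aside $L$ disjoint covering sets, keeps each other point with probability $1/2$ and a doubled weight, and iterates. This scheme is familiar from graph sparsification \cite{Koutis14}.

\begin{algorithm}[ht]
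\caption{Saturated coreset for subspace estimation\label{alg:sampling}}
\begin{algorithmic}
\REQUIRE points $\{\g x_i\}_{i=1}^N$, a dimension $k$, an accuracy $\epsilon\in(0,1)$.
\STATE Set $S\leftarrow\{1,\dots,N\}$, $\g w\leftarrow\g 0$ and $L\leftarrow\lceil C\epsilon^{-2}\Lambda^9\rceil$.
\FOR{$j=0,\dots,\lceil\log_2(10N)\rceil$}
 \FOR{$l=1,\dots,L$, as long as $S\neq\emptyset$}
  \STATE Find $T_l\subseteq S$ covering $S$ by Lemma~\ref{lem:cover}.
  \STATE Set $w_i\leftarrow2^j$ for $i\in T_l$, and $S\leftarrow S\setminus T_l$.
 \ENDFOR
 \STATE Remove each index from $S$ independently with probability $1/2$.
\ENDFOR
\RETURN $\g w$
\end{algorithmic}
\end{algorithm}

Its analysis requires a version of Lemma~\ref{lem:classif} that improves when the total loss is small. Covering the square roots of the losses in the maximum norm, as done below, is an idea used in \cite{SST10,JLLS24}.

\begin{lemma}\label{lem:local}
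Let $n\leq N$ and $p,H\geq1$. Let $\g\xi_1,\dots,\g\xi_n$ be vectors of norm at most $1$, and let $U$ be a random subspace of $\R^n$ of dimension at most $2p$. Let $A\subset\R_+^n$ be such that every $\g q\in A$ satisfies
\begin{itemize}
\item[i)] $\g 1^T\phi(\g q)\leq H$;
\item[ii)] there are a random $\g u\in U$ and a centered Gaussian vector $\g v$ with $\E\|\g v\|^2\leq2p$ such that each $\gamma_i=u_i+\g\xi_i^T\g v$ is centered Gaussian with variance $q_i$.
\end{itemize}
Then $\Rad(\phi(A))\leq C\sqrt{pH}\,\Lambda^{5/2}$.
\end{lemma}
\begin{proof}
For a standard Gaussian $g$, the function $\Gamma(q)=\E\,\phi(qg^2)$ is increasing and concave with $\Gamma'(1)>0$. So $\phi(q)$ is a Lipschitz function of $\Gamma(q)$, and by (R2) it suffices to bound $\Rad(\Gamma(A))$. Let $B_U$ be the set of vectors $\g b$ with entries $b_i=\phi((u_i+\g\xi_i^T\g v)^2)$, where $\g u\in U$, $\|\g v\|^2\leq p\Lambda$ and $\g 1^T\g b\leq H\Lambda$. For $\g q\in A$, Gaussian tail bounds show that, with probability at least $1-1/N$, $\|\g v\|^2\leq p\Lambda$ and $\gamma_i^2\leq\Lambda q_i$ for all $i$. In this case $\phi(\g\gamma^2)\in B_U$. Since $\Gamma(\g q)=\E\,\phi(\g\gamma^2)$ and $\g 0\in B_U$, we get $\Rad(\Gamma(A))\leq\E\,\Rad(B_U)+1$.

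Fix $U$ and $\delta\in[1/N,1]$. The dual Sudakov inequality \cite[(3.15)]{LT91} states that the Euclidean unit ball is covered by $\exp(C(\E\|\g g\|_*)^2/\delta^2)$ balls of radius $\delta$ for any seminorm $\|\cdot\|_*$, where $\g g$ is standard Gaussian. For $\|\g v\|_*=\max_i|\g\xi_i^T\g v|$, it provides $\exp(Cp\Lambda^2/\delta^2)$ centers such that every admissible $\g v$ is within $\delta$ of a center $\g v'$. For each element of $B_U$, record this center and the values
\[
\I{u_i+\g\xi_i^T\g v'-a\delta<0},\qquad i\leq n,\quad a\in\mathbb Z,\quad|a|\leq\lceil1/\delta\rceil.
\]
For a fixed center, these form a linear classification of at most $5n/\delta$ points in dimension at most $2p+1$. By (R3), there are $\exp(Cp\Lambda^2/\delta^2)$ records in total. Two elements $\g b,\g b'$ with the same record satisfy $\|\sqrt{\g b}-\sqrt{\g b'}\|_\infty\leq3\delta$, and hence $\|\g b-\g b'\|\leq6\delta\sqrt{H\Lambda}$. Then (R4) gives
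\[
\Rad(B_U)\leq C\sqrt{H\Lambda}\Big(1+\int_{1/N}^1\frac{\sqrt p\,\Lambda}{\delta}\,d\delta\Big)\leq C\sqrt{pH}\,\Lambda^{5/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:round}
Let $T_1,\dots,T_L$ be disjoint nonempty subsets of $S$, each covering $S'=S\setminus\bigcup_lT_l$. Then, with the convention $0/0=0$,
\[
\E\sup_{\dim V\leq k,\ t>0}\ \frac{\big|\sum_{i\in S'}\sigma_i\phi(tq_i(V))\big|}{\sum_{i\in S}\phi(tq_i(V))}\leq\frac{C\Lambda^{7/2}}{\sqrt L}.
\]
\end{proposition}
\begin{proof}
Let $J(V,t)$ be the denominator. We start with an observation. If $J(V,t)\leq pL$ for some real $p\leq k$, then one of the sets $T=T_l$ satisfies $\sum_{j\in T}\phi(tq_j(V))\leq p$. Its outliers $O=\{j\in T:tq_j(V)>1\}$ number at most $p\leq k$, and adding them to $V$ gives a subspace of dimension at most $2k$. Therefore,
\begin{equation}\label{eq:outliers}
|O|\leq p,\qquad tk\lambda(T)\leq\sum_{j\in T\setminus O}tq_j(V)\leq p.
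\end{equation}

For $p\in\{1,2,4,\dots\}$, let $A_p=\{(tq_i(V))_{i\in S'}:J(V,t)\leq pL\}$. We claim that
\begin{equation}\label{eq:Ap}
\Rad(\phi(A_p))\leq Cp\sqrt L\,\Lambda^{5/2}.
\end{equation}
If $p>k$, this follows from Lemma~\ref{lem:local} with $H=pL$. Indeed, by~\eqref{eq:gaussian} with $m=k$, we can take $\g v=\g 0$ and $U=\{(\g h^T\g G\g x_i)_{i\in S'}:\g h\in\R^{k+1}\}$.

If $p\leq k$, split $A_p$ into at most $L(N+1)^p$ parts according to the pair $(T,O)$. Fix a part, the decompositions~\eqref{eq:cover} for $i\in S'$, and a standard Gaussian vector $\g g\in\R^d$. The variables $\gamma_i=\sqrt t\,\g g^T(\g I-\g P_V)\g x_i$ have variance $tq_i(V)$, and for $i\in S'$,
\[
\gamma_i=\Big(\sum_{j\in O}c_{ij}\gamma_j+\sqrt{t\lambda(T)}\,\g g^T\g r_i\Big)+\Big(\sum_{j\in T\setminus O}c_{ij}\gamma_j-\sqrt{t\lambda(T)}\,(\g P_V\g g)^T\g r_i\Big).
\]
The first term lies in the span $U$ of the vectors $(c_{ij})_{i\in S'}$, $j\in O$, and $(\g g^T\g r_i)_{i\in S'}$. This span does not depend on $(V,t)$ and has dimension at most $2p$. The second term is $\g\xi_i^T\g v$ with $\g\xi_i=((c_{ij})_{j\in T\setminus O},\g r_i)$ and $\g v=((\gamma_j)_{j\in T\setminus O},-\sqrt{t\lambda(T)}\g P_V\g g)$, and $\E\|\g v\|^2\leq2p$ by~\eqref{eq:outliers}. So Lemma~\ref{lem:local} applies to each part. By the concentration of convex Lipschitz functions of $\g\sigma$ \cite{LT91}, the complexity of a union of $M$ subsets of the ball of radius $\sqrt{pL}$ exceeds the largest of their complexities by at most $C\sqrt{pL\log M}$. Here $\log M\leq Cp\Lambda$ because $L\leq N$, which proves~\eqref{eq:Ap}.

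Let $Z_p=\frac2{pL}\sup_{\g q\in A_p}|\g\sigma^T\phi(\g q)|$. As $\g 0$ is in the closure of $A_p$, \eqref{eq:Ap} gives $\E Z_p\leq C\Lambda^{5/2}/\sqrt L$. If $J(V,t)\geq L/2$, the ratio in the statement is at most $Z_p$ for the smallest $p$ with $pL\geq J(V,t)$. If $0<J(V,t)<L/2$, apply~\eqref{eq:outliers} with $p=J(V,t)/L$. Then $O$ is empty, and~\eqref{eq:cover} with the Cauchy--Schwarz inequality gives $tq_i(V)\leq2J(V,t)/L$ for $i\in S'$. For $t'=tL/(2J(V,t))$, we thus have $t'q_i(V)\leq1$ on $S'$ and $J(V,t')\leq L/2$. The ratio therefore equals $\frac2L|\sum_{i\in S'}\sigma_i\phi(t'q_i(V))|\leq Z_1$. Since $J(V,t)\leq N$, at most $C\Lambda$ values of $p$ occur, and summing $\E Z_p$ over them completes the proof.
\end{proof}

\begin{theorem}\label{thm:sampling}
Algorithm~\ref{alg:sampling} runs in expected time polynomial in $N$ and $d$, and returns $\O(k\epsilon^{-2}\log^{11}(2N))$ weighted points. With probability at least $4/5$, they form a saturated $\epsilon$-coreset for subspace estimation.
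\end{theorem}
\begin{proof}
Lemma~\ref{lem:cover} is called at most $N$ times, and the output has size at most $C\Lambda\cdot L\cdot k\Lambda$. At the start of round $j$, give the provisional weight $2^j$ to the indexes in $S$. The round leaves the weights in the sets $T_l$ unchanged and multiplies the other provisional weights by $1+\sigma_i$ with independent uniform signs. So it multiplies every cost by a factor in $[1-E_j,1+E_j]$, where $E_j$ is the supremum in Proposition~\ref{prop:round}, or $0$ if $S$ is exhausted. We have $\E\sum_jE_j\leq C\Lambda^{9/2}/\sqrt L\leq\epsilon/20$ for a large enough constant in $L$. By Markov's inequality, $\sum_jE_j\leq\epsilon/2$ with probability at least $9/10$, and then all costs are preserved within a factor $1\pm\epsilon$. Finally, a given index survives all the rounds with probability at most $1/(10N)$. So, with probability at least $9/10$, no provisional weight remains at the end.
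\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We determined, up to a constant factor, how many weighted points are needed to preserve the saturated cost of all $k$-dimensional subspaces for all thresholds. The answer does not depend on the ambient dimension, because saturated distances can be computed from averages of linear classifications in dimension $\O(k)$. For arbitrary models with coresets of size $D\epsilon^{-\alpha}$, $\alpha\geq2$, passing from a loss to all its concave transformations costs only logarithmic factors.

Some questions remain. Our polynomial-time algorithm is specific to subspaces and misses the optimal size by a power of $\log N$. The lower bound concerns all thresholds simultaneously, and a single loss such as Huber's may admit a weaker dependence on $N$. We also do not know whether the powers of $\log(2/\epsilon)$ in Theorem~\ref{thm:general} are necessary.

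\end{document}
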